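# Universal Caching by Restarting Hedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joshi and Sinha proved that an efficient online caching policy competes with every finite-state prefetcher, with a data-dependent regret bound. The central step of their proof replaces a finite-state prefetcher by a Markov one, using a product machine, empirical distributions, Pinsker's inequality and the chain rule for entropy. We show that the textbook regret bound for Hedge does this job alone and gives the same constant. The experts are copies of the benchmark, one started in each of its states. Restarting Hedge at a random recent round gives the Markov prefetcher. Restarting it at each Lempel–Ziv phrase proves universality directly, and improves the resulting regret per round from $O((\log T)^{-1/3})$ to $O((\log T)^{-1/2})$.

## I. Introduction and Related Work

A cache holds $C$ files from a library $[N]$, where $1\le C<N$. In each round $t=1,\dots,T$, a policy fills the cache, possibly at random, and a file $x_t$ is then requested. A *miss* occurs if $x_t$ is absent. The sequence $x_1^T$ is fixed and arbitrary. All counts of misses are expectations over the policy's randomness.

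**Definition 1 (Finite-state prefetcher [1], [2]).** A finite-state prefetcher (FSP) has a finite set of states, an initial state, a transition function $g$, and a possibly randomized rule $f$. In state $s_t$ it caches the $C$ files $f(s_t)$, and then moves to $s_{t+1}=g(s_t,x_t)$.

Let $F_S$ be the least number of misses on $x_1^T$ of an FSP with at most $S$ states. An online policy with $H$ misses has regret $H-F_S$. It is *universal* if, for every fixed $S$, this regret is at most $o(T)$ uniformly over request sequences. Throughout, we write
$$
\Lambda=C\ln\frac{Ne}{C},\qquad \delta(B,L)=\sqrt{2B\Lambda L}+B\Lambda .
$$

The main result of Joshi and Sinha [1] is universality with a data-dependent regret bound. It is stated in three theorems, whose numbering we keep. Theorem 1 compares FSPs with offline Markov prefetchers. Theorem 2 deduces a regret bound against FSPs for an online Markov policy. Theorem 3 compares a Lempel–Ziv (LZ) policy with Markov prefetchers, so that this policy is universal by Theorem 1.

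Most of the work lies in Theorem 1. Its proof in [1] adapts the entropy argument of Feder, Merhav and Gutman [3] for binary prediction. Versions for other losses appear in [4], [5], and prefetching against FSPs was studied earlier by Krishnan and Vitter [2]. We replace the entropy argument by a sum of Hedge bounds over overlapping windows. The short deductions of Theorems 2 and 3 follow [1], [3]. We also give a direct proof of universality, Theorem 4, which uses none of Theorems 1–3.

The closest earlier technique is the AverageRestart algorithm of Schneider and Vodrahalli [6], from which we take the averaging over restart times. They use it to obtain bounded recall when the experts' losses are observed. In our setting, the recent losses of the benchmark depend on its state, and hence on the distant past. Our observation is that a fresh set of experts for each window, indexed by the state at its start, removes this dependence. Paying $\ln S$ for an unknown state is also familiar from finite-state compression [7] and from the prediction of hidden Markov models [8].

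## II. Finite-State Prefetchers as Experts

We begin with the offline comparison. Once each round has been assigned a state, a randomized rule from states to caches is an average of deterministic rules. Thus any randomized rule gives an upper bound on the offline optimum.

**Definition 2 (Markov prefetcher [3]).** A Markov prefetcher of order $k$ has the state $x_{t-k}^{t-1}$ in each round $t>k$. We denote by $L_k$ the least number of misses of such a prefetcher.

The state is undefined for $t\le k$, and [1] does not specify these rounds. Following the convention for the Markov benchmark in [5], we do not charge them to Markov policies. Example 1 and Remark 1 discuss this choice.

*Hedge.* Suppose that $K$ experts incur losses in $[0,1]$. Hedge with rate $\eta$ follows each expert with probability proportional to $\exp(-\eta\cdot\text{its past loss})$. The following bounds are standard [9], [10], and are proved in Section VII.

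**Lemma 1.** *Let $H$ be the loss of Hedge and $L$ the loss of any one expert. Over at most $n$ rounds, the rate $\eta=\sqrt{8(\ln K)/n}$ gives*
$$
H\le L+\sqrt{(n\ln K)/2}. \tag{1}
$$
*Over any number of rounds, the rate $\eta=\ln(1+a)$, with $a>0$, gives*
$$
H\le (1+a/2)L+(1+1/a)\ln K. \tag{2}
$$

*The restart rule.* Fix an $S$-state FSP with $F_S$ misses, and let $F(I)$ count its misses in an interval $I$ of rounds. For a string $w$ of requests, define a random cache $P(w)$ as follows.

> Start $S$ copies of the FSP, one in each state, and feed them $w$. Choose a copy with probability proportional to $\exp(-\eta\cdot\text{its misses on }w)$. Cache what that copy would cache next.

Playing $P(x_u^{t-1})$ in the rounds $t$ of an interval $I=[u,v]$ is Hedge with $S$ experts. The copy started in the true state $s_u$ agrees with the benchmark throughout $I$. Hence
$$
\text{on every interval } I,\ \text{Lemma 1 applies to } P \text{ with } K=S \text{ and } L=F(I). \tag{3}
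$$
The map $P$ does not depend on $u$ or $s_u$. It is used only in the analysis.

**Theorem 1.** *For every request sequence, $S\ge1$ and $k\ge0$,*
$$
\frac{L_k-F_S}{T}\le \min\left(1-\frac CN,\ \sqrt{\frac{\ln S}{2(k+1)}}\right).
$$

The left side is the difference of hit rates written $\tilde\pi_S-\tilde\mu_k$ in [1]. The proof is in Section VI-A of the Appendix.

**Example 1.** Theorem 1 needs some convention on the first rounds. Take $N=S=2$, $C=k=1$ and $x_1^2=(1,2)$, so that $F_2=0$. If we set $x_0=1$ and charged both rounds, every Markov prefetcher would miss a fraction $1/2>\sqrt{(\ln2)/4}$ of the requests.

## III. An Online Policy that Competes with Finite-State Prefetchers

### A. The single-state policy

The Sage policy [11] implements Hedge over the $M=\binom NC$ possible caches. It computes the probability that Hedge includes each file and then applies Madow's sampling [12], which realizes any inclusion probabilities that sum to $C$. Its expected misses therefore equal those of Hedge. Since $\ln C!\ge\int_1^C\ln z\,dz$, we have $\ln M\le\Lambda-1$.

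Say that a *base policy* has *constant $b$* if its misses satisfy
$$
H\le L+\delta(b,L), \tag{4}
$$
where $L$ counts the misses of the best fixed cache. The analysis in [1] imports this bound, with $b=1$ for adaptively tuned Sage, from [11, Eqn. (14)]. It is all that we need from the base policy. To keep the paper self-contained, we also give explicit tunings.

**Proposition 1.**

*(a) Sage with rate $\ln(1+\sqrt{2(\ln M)/L})$ has $b=1$, even with $\Lambda$ replaced by $\Lambda-1$.*

*(b) Sage with a rate computed from past requests alone has $b=2$.*

*(c) With capped exponential weights in place of the Hedge marginals, a rate computed from past requests alone gives $b=1$.*

Section VII gives the details. Part (b) suffices for Theorem 3 as stated in [1]. Parts (a) and (c) each give the exact constants of Theorem 2, the former using the value of $L$ and the latter fully online. We do not reprove $b=1$ for online tuning of the Hedge marginals themselves. For that version of the policy, the constants of Theorem 2 rest on the imported bound, as they do in [1].

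### B. One copy for each state

Suppose that a machine visits at most $B$ states, and run a separate base policy in each. Let $l_s$ count the misses of the best fixed cache in state $s$, and let $L=\sum_s l_s$. Summing (4) and using $\sum_s\sqrt{l_s}\le\sqrt{BL}$ gives
$$
H\le L+\delta(bB,L). \tag{5}
$$
Taking $B=N^k$ and adding Theorem 1 proves the next result.

**Theorem 2.** *Run Sage, or any base policy, with $b=1$ in each state of the Markov machine of order $k$. For every request sequence and every $S$, the number of misses $H_k$ satisfies*
$$
H_k-F_S\le T\min\left(1-\frac CN,\sqrt{\frac{\ln S}{2(k+1)}}\right)+\sqrt{2N^kCL_k\ln\frac{Ne}{C}}+N^kC\ln\frac{Ne}{C}.
$$

**Remark 1.** With tuning (a), Theorem 2 also holds if the machine starts in an arbitrary state and all $T$ rounds are charged. This raises $L_k$ by at most $k$, while replacing $\Lambda$ by $\Lambda-1$ in (5) saves at least $N^k\ge k$.

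## IV. The Lempel–Ziv Caching Policy

The LZ tree [7] initially consists of a root with $N$ leaves. Successive requests trace a path down from the root. When the path reaches a leaf, the current *phrase* ends, that leaf receives $N$ children, and the next phrase starts at the root. The state is the current node, that is, the part of the current phrase seen so far. The LZ prefetcher of [1] runs one copy of Sage at each node. We allow any base policy with $b\le2$, such as the fully online Sage of Proposition 1(b).

Let $m$ be the number of phrases, including an unfinished last one. Completed phrases are distinct, so at most $2\sqrt T$ of them have length at most $\frac12\log_NT$. Hence, for $T\ge2$,
$$
m\le 1+2\sqrt T+\frac{2T\ln N}{\ln T}=O\!\left(\frac{T\log N}{\log T}\right).
$$
During the last phrase the tree has $m$ internal nodes. Caches are therefore chosen in at most $m$ states, and the total number $c(T)$ of nodes is at least $Nm\ge2m$.

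Let $H_{\rm LZ}$ count the misses of the LZ prefetcher, and $L_{\rm LZ}$ those of the best offline assignment of caches to nodes. By (5),
$$
H_{\rm LZ}\le L_{\rm LZ}+\delta(bm,L_{\rm LZ}). \tag{6}
$$

**Theorem 3.** *For every request sequence and every $k\ge0$,*
$$
H_{\rm LZ}-L_k\le\delta(bm,L_{\rm LZ})+km\le\delta(c(T),L_{\rm LZ})+kc(T).
$$

See Section VI-B for the proof. Theorems 1 and 3 together give universality. For fixed $N$ and $S$, the best choice of $k$ has order $(\log T)^{2/3}$ and yields regret $O(T/(\log T)^{1/3})$. The restart rule gives a shorter route and a better bound.

**Theorem 4.** *For every request sequence and every $S\ge1$,*
$$
\sqrt{H_{\rm LZ}}\le\sqrt{F_S}+\sqrt{m\ln S}+\sqrt{2m\Lambda}.
$$
*In particular, for fixed $N$ and $S$,*
$$
H_{\rm LZ}-F_S\le O\!\left(\sqrt{\frac{TF_S}{\log T}}+\frac{T}{\log T}\right)\le O\!\left(\frac{T}{\sqrt{\log T}}\right).
$$

See Section VI-C for the proof. The last rate is obtained in [1] for a Markov policy whose order is chosen from a known horizon. Here it holds for the LZ policy, which knows neither $T$ nor $S$.

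## V. Conclusion

The Hedge bound explains both why the caches can be learned online and why a short context can stand in for the state of an arbitrary machine. The restart argument uses no property of caching beyond bounded losses that depend on the current action and request. It would be interesting to extend it to download costs, where the restarts must also be paid for.

# Appendix

## VI. Proofs

### A. Proof of Theorem 1

A uniformly random cache shows that $L_k\le T(1-C/N)$, which gives the first bound.

For the second, put $n=k+1$ and define $P$ with the rate in (1). Let $h_{u,t}$ be the probability that $P(x_u^{t-1})$ misses $x_t$, and let $I_u=[u,\min(u+k,T)]$. In each round $t>k$, choose $j$ uniformly from $\{0,\dots,k\}$ and play $P(x_{t-j}^{t-1})$. This is a randomized Markov prefetcher of order $k$. Therefore
$$
\begin{aligned}
nL_k&\le\sum_{t=k+1}^{T}\sum_{j=0}^{k}h_{t-j,t}\ \le\ \sum_{u=1}^T\sum_{t\in I_u}h_{u,t}\\
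&\overset{(a)}{\le}\sum_{u=1}^T\left(F(I_u)+\sqrt{\tfrac n2\ln S}\right)\ \overset{(b)}{\le}\ nF_S+T\sqrt{\tfrac n2\ln S},
\end{aligned}
$$
where (a) is (3), and (b) holds because each round lies in at most $n$ of the intervals. Divide by $nT$. ∎

### B. Proof of Theorem 3

At each node of depth at least $k$, apply the optimal Markov rule to the last $k$ symbols of that node. This assignment agrees with the Markov prefetcher except in the first $k$ rounds of each phrase. Thus $L_{\rm LZ}\le L_k+km$. Combine this with (6) and $2m\le c(T)$. ∎

### C. Proof of Theorem 4

Define $P$ with rate $\ln(1+a)$, and assign the random cache $P(w)$ to each node $w$. Applying (3) to the $m$ phrases and summing gives
$$
L_{\rm LZ}\le(1+a/2)F_S+(1+1/a)\,m\ln S .
$$
The infimum over $a>0$ yields
$$
L_{\rm LZ}\le F_S+\sqrt{2F_S\,m\ln S}+m\ln S\le\big(\sqrt{F_S}+\sqrt{m\ln S}\big)^2 .
$$
Likewise, (6) gives $H_{\rm LZ}\le(\sqrt{L_{\rm LZ}}+\sqrt{2m\Lambda})^2$. These two inequalities prove the first claim. Squaring it and inserting the bound on $m$ proves the second. ∎

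## VII. Single-State Regret Bounds

This section supplies the expert bounds, which [1] takes from the literature. The techniques are known. The online rate is a variant of AdaHedge [13], and the capped weights are those of [14], [15].

### A. Proof of Lemma 1

The case $K=1$ is trivial. We allow nonincreasing rates $\eta_t>0$. Let $h_t$ be the loss of Hedge in round $t$, let $L_{t,i}$ be the cumulative loss of expert $i$, and put
$$
\Phi_t(\eta)=-\frac1\eta\ln\Big(\frac1K\sum_ie^{-\eta L_{t,i}}\Big),\qquad \gamma(\eta)=1-\frac{1-e^{-\eta}}{\eta}\ge0 .
$$
By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. Since $\Phi_0=0$, over $r$ rounds we get
$$
\sum_{t=1}^r\big(\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\big)\le\Phi_r(\eta_r)\le L+\frac{\ln K}{\eta_r}.
$$
The $t$-th summand is $-\eta_t^{-1}\ln\mathbb E\,e^{-\eta_t\ell}$, where $\ell\in[0,1]$ is the loss of the sampled expert and has mean $h_t$. By Hoeffding's lemma it is at least $h_t-\eta_t/8$, which gives (1).

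Since $e^{-\eta\ell}\le1-(1-e^{-\eta})\ell$ and $-\ln(1-z)\ge z$, the summand is also at least $(1-\gamma(\eta_t))h_t$. Thus, for any $D\ge\ln K$,
$$
H-L\le\frac{D}{\eta_r}+\Delta_r,\qquad\text{where }\Delta_t=\sum_{\tau\le t}\gamma(\eta_\tau)h_\tau. \tag{7}
$$
For the constant rate $\eta=\ln(1+a)$ and $D=\ln K$, this reads $H\le\frac{1+a}{a}(\eta L+\ln K)$. The inequality $(1+a)\ln(1+a)\le a+a^2/2$ now gives (2). ∎

### B. Proof of Proposition 1

**(a)** Put $K=M$ and $a=\sqrt{2(\ln M)/L}$ in (2). If $L=0$, use the limiting policy as $a\to\infty$.

**(b)** We show that (7), with $D\ge3/4$ and the online rate $\eta_t=D/\max(D,\Delta_{t-1})$, implies
$$
H-L\le2\sqrt{DL}+2D. \tag{8}
$$
Taking $D=\Lambda$ then proves (b).

By (7), $H-L\le2\max(D,\Delta_r)$, so we may assume that $\Delta_r>D$. For $0<\eta\le1$, Taylor expansion gives $\gamma(\eta)\le\eta/2-\eta^2/8\le3/8$. Hence
$$
\frac{2\gamma(\eta)}{\eta}+\frac{\gamma(\eta)^2}{D}\le\Big(1-\frac\eta4\Big)+\frac\eta2\cdot\frac38\cdot\frac43=1.
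$$
The function $\psi(z)=2Dz+(z-D)_+^2$ has the $2$-Lipschitz derivative $2\max(D,z)$. As $h_t\le1$,
$$
\psi(\Delta_t)-\psi(\Delta_{t-1})\le\frac{2D}{\eta_t}\gamma(\eta_t)h_t+\gamma(\eta_t)^2h_t^2\le Dh_t .
$$
Summing gives $(\Delta_r-D)^2\le D(H-2\Delta_r)\le DL$, and (8) follows.

**(c)** Let $R_t$ be the vector of request counts after round $t$. Put $Q=\{q\in[0,1]^N:\sum_iq_i=N-C\}$, let $\bar q$ be the constant vector in $Q$, and define
$$
d(q\|p)=\sum_i\Big(q_i\ln\frac{q_i}{p_i}-q_i+p_i\Big),\qquad
\Phi_t(\eta)=\min_{q\in Q}\Big(\langle R_t,q\rangle+\frac{d(q\|\bar q)}{\eta}\Big).
$$
Again $\Phi_0=0$, and $\Phi_t$ is nonincreasing in $\eta$. The minimizer for $\Phi_{t-1}(\eta_t)$ is $q_{t,i}=\min(1,\lambda e^{-\eta_tR_{t-1,i}})$, with $\lambda>0$ chosen so that $q_t\in Q$. The policy uses Madow's sampling to cache file $i$ with probability $1-q_{t,i}$. Thus $h_t=q_{t,x_t}$.

By first-order optimality, the objective defining $\Phi_{t-1}(\eta_t)$ exceeds its minimum by at least $d(q\|q_t)/\eta_t$ at every $q\in Q$. All terms of $d$ are nonnegative, so keeping only coordinate $x_t$ gives
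$$
\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\ge\min_{z\ge0}\Big(z+\frac{z\ln(z/h_t)-z+h_t}{\eta_t}\Big)=(1-\gamma(\eta_t))h_t .
$$
Now let $q$ indicate the files omitted by the best cache, so that $\langle R_r,q\rangle=L$. Using $1-1/z\le\ln z\le(z-1/z)/2$ for $z\ge1$,
$$
d(q\|\bar q)=(N-C)\ln\frac{N}{N-C}\le\frac C2\Big(2-\frac CN\Big)\le\frac\Lambda2 .
$$
Telescoping as before proves (7) with $D=\Lambda/2$. Since $\Lambda\ge1+\ln M>3/2$, inequality (8) applies, and it is exactly (4) with $b=1$. ∎
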